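# A Short Proof for Uniform Machine Scheduling with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Job size predictions can reduce the cost of scheduling jobs whose sizes are hidden. Zhao, Li, and Zomaya (2022) proved that non-clairvoyant makespan minimization with restarts on $m$ uniformly related machines admits an $O(\min\{\log\eta,\log m\})$-competitive algorithm, even when the prediction error $\eta$ is unknown. We give a short, self-contained proof through a simpler algorithm. After one pass of list scheduling, it raises the very small predictions to a common floor, gives the remaining jobs budgets proportional to the resulting values, and doubles all budgets together until every job is complete. It estimates neither the error nor the optimal makespan. Its competitive ratio is at most $8\min\{\log\eta,\log m\}+18$, which is below the original bound for every $\eta$ and $m$.

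## Introduction

An online algorithm pays for the information it lacks. Predictions can supply some of this information, but they may be wrong, and the algorithm is not told how wrong. The aim is a guarantee that is strong for accurate predictions, weakens gradually with the error, and always stays comparable to the best guarantee without predictions.

Scheduling has been a central test of this aim. Purohit, Svitkina, and Kumar (2018) used predicted job sizes for total completion time on one machine. Azar, Leonardi, and Touitou (2022) gave flow time algorithms that adapt to an unknown multiplicative error. Bampis et al. (2023) and Chen and Tan (2025) studied makespan on identical machines. For uniformly related machines with restarts, Zhao, Li, and Zomaya (2022) obtained the ratio $O(\min\{\log\eta,\log m\})$. Their theorem is the subject of this paper.

Their algorithm nests three doubling searches, for the job sizes, the optimal makespan, and the error. It also uses a relaxed decision procedure, separate rules for fast and slow machines, and a fallback for large errors. We show that doubling one number is enough. Our contributions are the following.

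1. A deterministic algorithm with a single doubling loop and no decision procedure, machine classes, or fallback. (Algorithm 1)
2. A proof of the $O(\min\{\log\eta,\log m\})$ ratio for unknown error in which both terms come from the same geometric series. (Theorem 1)
3. The explicit ratio $8\min\{\log\eta,\log m\}+18$, in place of $\min\{120\log\eta,\,60\log m\}+216$. (Theorem 6)

The model and the error measure are those of the original theorem. The algorithm is different, and we make no new claim about the original one.

## Preliminaries

### Problem Definition

Machines $M_1,\dots,M_m$ have known speeds $s_1\ge\dots\ge s_m>0$. Jobs $J_1,\dots,J_n$ are available at time $0$. Job $J_j$ needs $p_j^*>0$ units of work, and $M_i$ performs $s_i$ units per unit of time. The scheduler learns $p_j^*$ only when $J_j$ completes. At any moment a machine runs at most one job, and a job runs on at most one machine. A running job may be cancelled and later restarted on any machine, in which case its earlier work is lost. The makespan $C_{\max}$ is the time by which all jobs have completed.

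### Predictions and Their Error

The scheduler receives a prediction $p_j>0$ for each job. It does not receive the error

$$\eta=\max_j\max\left\{\frac{p_j}{p_j^*},\frac{p_j^*}{p_j}\right\}.$$

Zero predictions, for which $\eta=\infty$, can be replaced by $1$, because our bound in terms of $m$ holds for all positive predictions.

### Performance Evaluation

Let $C^*$ be the optimal makespan when the sizes are known. An optimal schedule needs no restarts, since cancelled runs can be deleted. Clearly

$$p_j^*\le s_1C^*\ \text{ for every } j,\qquad \sum_j p_j^*\le C^*\sum_i s_i. \tag{1}$$

An algorithm is *$c$-competitive* if $C_{\max}\le c\,C^*$ on every instance, where $c$ may depend on $\eta$ and $m$. Its *consistency* is its ratio at $\eta=1$, and its *robustness* is its worst ratio over all $\eta$. Logarithms have base $2$, and asymptotic ratios include an additive constant.

### Related Results

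Without predictions, the best deterministic ratio is $\Theta(\log m)$ (Shmoys, Wein, and Williamson 1995). Zhao, Li, and Zomaya (2022) built on that work, treating first a known error and then an unknown one (their Theorems 3 and 14). Their journal version (2024) adds release times, and Zhao and Zomaya (2026) study upper and lower bounds in terms of $\eta$ for several non-clairvoyant problems. We have not examined the full texts of these two later papers. Our comparisons are with the 2022 proof, which is the simplest earlier proof known to us.

Most of our ingredients have earlier sources.

- Scheduling estimated sizes by an offline method, and restarting the failed jobs with doubled estimates, is due to Shmoys, Wein, and Williamson (1995). Zhao, Li, and Zomaya (2022) derive the estimates from predictions.
- Probing each job for a geometrically growing multiple of a fixed weight is also the scaling strategy that Jäger et al. (2025) analyze for weighted completion time.
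- Our floor on the predictions is an analogue, for jobs, of the way Shmoys, Wein, and Williamson restrict attention to speeds within a factor $m$ of the fastest.
- Lemma 2 is a known bound (Gonzalez, Ibarra, and Sahni 1977), and Lemma 3 uses the list scheduling argument of Graham (1966). We prove both below.

We add two observations. Starting with budgets that are far too small costs only $O(C^*)$, which removes both outer searches. The floor then makes the same loop $O(\log m)$-competitive, which removes the fallback.

## Online Scheduling with a Single Doubling Loop

### Algorithm Overview

The algorithm has two stages. The first is list scheduling. It leaves fewer than $m$ jobs and reveals a positive lower bound on the size of each. The second gives each remaining job a fixed *weight* $w_j$ and proceeds in rounds. In a round with *multiplier* $\lambda$, job $J_j$ may receive up to $\lambda w_j$ units of work, which we call its *budget*.

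A budget is doubled only after it has proved too small, so every round takes $O(C^*)$ time. There may be many rounds. However, we will see that the rounds before the last $O(\min\{\log\eta,\log m\})$ take only $O(C^*)$ time in total.

### The Offline Procedure

Each round is planned by the *longest processing time* rule (LPT). Given jobs of specified sizes, LPT takes them in non-increasing order of size and appends each to a machine on which it would finish earliest.

### Scheduling with Unknown Error

**Algorithm 1: Budget doubling**

**Require:** Speeds $s_i$ and predictions $p_j$

*Stage 1*

1. Whenever a machine is free, give it any job not yet started, serving $M_1$ first in case of a tie. End the stage as soon as $M_1$ is free and finds no such job.
2. Let $R$ be the set of indices of unfinished jobs, and stop if $R$ is empty. For each $j\in R$, record the work $y_j$ that $J_j$ has received, and cancel $J_j$.

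*Stage 2*

3. Set $P\leftarrow\max_{j\in R}p_j$, and set $w_j\leftarrow\max\{p_j,\,P/m\}$ for each $j\in R$.
4. Set $\lambda\leftarrow\min_{j\in R}y_j/w_j$.
5. **While** some job is unfinished, perform a round:
   - Assign the unfinished jobs to machines by LPT, using the budgets $\lambda w_j$ as sizes.
   - Each machine runs its jobs one after another. It cancels $J_j$ if the job is still incomplete after $\lambda w_j$ units of work.
   - When all machines are done, set $\lambda\leftarrow2\lambda$.

**Theorem 1** (Theorem 6, asymptotic form)**.** *Without knowledge of $\eta$, Algorithm 1 is $O(\min\{\log\eta,\log m\})$-competitive for non-clairvoyant makespan minimization with restarts on uniformly related machines.*

## Analysis

We begin with the two classical estimates.

**Lemma 2** (Bound on LPT)**.** *If jobs of sizes $q_j>0$ can be scheduled with makespan at most $D$, then LPT schedules them with makespan at most $2D$.*

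*Proof.* Consider the moment just before LPT places $J_j$, and let $F=\{i:q_j\le s_iD\}$. The given schedule puts $J_j$, and every job at least as large, on machines in $F$. Hence $F$ is nonempty, and the jobs already placed have total size at most $D\sum_{i\in F}s_i$. Some machine in $F$ is therefore free by time $D$, and $J_j$ would finish on it by time $2D$. □

**Lemma 3** (Bound on the first stage)**.** *Stage 1 ends by time $2C^*$. Moreover, $|R|<m$, and $0<y_j<p_j^*$ for every $j\in R$.*

*Proof.* Let $t$ be the time at which $M_1$ starts its last job of the stage. Before $t$, every machine is busy and no work is lost, so $t\le C^*$ by (1). That last job takes at most $C^*$ time, again by (1).

When the stage ends, every job has been started, so the unfinished jobs are running on distinct machines other than $M_1$. None of them started at that very instant, since $M_1$ is served first. Thus each has received some, but not all, of its work. □

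If $R$ is empty, Lemma 3 already gives ratio $2$, so assume it is not. At the start of every round,

$$\lambda w_j<2p_j^*\qquad\text{for every unfinished job } J_j. \tag{2}$$

In the first round this holds because $\lambda w_j\le y_j<p_j^*$. In a later round it holds because $J_j$ has just failed to complete with budget $\lambda w_j/2$.

Let $W>0$ be the optimal makespan for all the jobs in $R$ when their sizes are the weights $w_j$. This number is fixed throughout Stage 2 and is used only in the analysis. Put $\mu=\min\{\eta,m\}$.

**Lemma 4** (Bound on one round)**.** *A round with multiplier $\lambda$ takes at most $\min\{4C^*,\,2\lambda W\}$ time.*

*Proof.* The budgets of the unfinished jobs can be scheduled within time $2C^*$ by (2), and within time $\lambda W$ by the definition of $W$. No job runs beyond its budget, so Lemma 2 gives the claim. □

**Lemma 5** (Bound on the multiplier)**.** *In every round, $\lambda W\le4\mu^2C^*$.*

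*Proof.* Let $J_x$ be unfinished at the start of the round, so that $\lambda w_x<2p_x^*$ by (2).

For the bound in $m$, put all the jobs of $R$ on $M_1$. There are fewer than $m$ of them, and each has weight at most $P\le mw_x$. Hence

$$\lambda W\le\frac{m^2\lambda w_x}{s_1}<\frac{2m^2p_x^*}{s_1}\le2m^2C^*.$$

For the bound in $\eta$, note that $w_x\ge p_x\ge p_x^*/\eta$, so $\lambda<2\eta$. The jobs with $w_j=p_j$ satisfy $w_j\le\eta p_j^*$, so their weights can be scheduled within time $\eta C^*$. Every other job of $R$ has weight $P/m$, so these jobs have total weight at most $P\le\eta s_1C^*$. Appending them to $M_1$ shows that $W\le2\eta C^*$. Hence $\lambda W\le4\eta^2C^*$. □

**Theorem 6** (Performance bound for Algorithm 1)**.** *Algorithm 1 completes all jobs, and*

$$C_{\max}\le\bigl(8\min\{\log\eta,\log m\}+18\bigr)\,C^*.$$

*Proof.* The multiplier starts positive, doubles after each round, and is bounded by Lemma 5. So there is a last round, after which all jobs are complete. Let $\Lambda$ be its multiplier.

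Number the rounds backwards, with the last round numbered $0$. Round $k$ has multiplier $\Lambda/2^k$. By Lemmas 4 and 5, its length is at most

$$\min\left\{4C^*,\frac{2\Lambda W}{2^k}\right\}\le4C^*\min\left\{1,\frac{2\mu^2}{2^k}\right\}.$$

Let $h=\lceil\log(2\mu^2)\rceil\le2\log\mu+2$. The rounds with $k<h$ take at most $4hC^*$ time in total. The rounds with $k\ge h$ take at most $4C^*(1+\tfrac12+\tfrac14+\cdots)=8C^*$. Adding Stage 1 gives

$$C_{\max}\le(2+4h+8)\,C^*\le(8\log\mu+18)\,C^*.\qquad\square$$

**Remark 7.** Algorithm 1 has consistency at most $18$ and robustness at most $8\log m+18$. A scheduler that knows $\eta$ may ignore it, so Theorem 6 also yields the known-error guarantee of Zhao, Li, and Zomaya (2022, Theorem 10), again with smaller constants.

**Remark 8.** Multiplying all predictions by a common positive factor changes none of the budgets. Choosing the best factor in the analysis replaces $\eta$ by $\sqrt\kappa$, where

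$$\kappa=\max_j\frac{p_j}{p_j^*}\cdot\max_j\frac{p_j^*}{p_j}\le\eta^2$$

is the distortion used by Azar, Leonardi, and Touitou (2022). The ratio is therefore at most $\min\{4\log\kappa,\,8\log m\}+18$.

We close the analysis with the running time. Stage 1 makes one assignment per job. A round involves fewer than $m$ jobs and needs $O(m^2)$ arithmetic operations. The first multiplier is at least $\min_{j\in R}y_j/P$, and by (2) the last is below $2m\max_jp_j^*/P$. Thus there are at most

$$2+\log\frac{m\max_jp_j^*}{\min_{j\in R}y_j}$$

rounds. If $J_j$ ran on $M_i$ in Stage 1, then $y_j=s_iA/s_1-B$, where $A$ and $B$ are the total sizes completed in that stage by $M_1$ and $M_i$. For rational data, the number of rounds is therefore polynomial in the encoding length of the instance.

## Conclusion

The $O(\min\{\log\eta,\log m\})$ guarantee follows from two facts about one doubling loop. The budgets of the unfinished jobs can always be scheduled within $2C^*$. The budgets of all jobs in $R$, even at the final multiplier, can be scheduled within $4\min\{\eta,m\}^2C^*$. Summing backwards from the last round turns the gap between these bounds into a logarithm.

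We have not optimized the constants or compared the algorithms experimentally. Finding the best leading constants for $\log\eta$ and $\log m$ is a natural next question.
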